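# What (limited) forward looking players can sustain

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Mengel's model of adaptive agents who play finitely repeated games, sample their experience conditional on the last $h$ rounds and plan $k$ rounds ahead. Initial memories are unrestricted. For every finite game and all $h\ge1$, $k\ge2$, we show that a profile can be played almost all the time in long interactions, with large enough samples, if and only if each player either earns more than her mixed minmax payoff or chooses her unique best reply. Efficiency plays no role. We then prove a folk theorem at a fixed planning horizon. Suppose some feasible payoff exceeds every player's minmax and $k$ is above an explicit bound that depends only on the stage game. Then absorbing cycles approximate exactly the feasible and individually rational payoffs, as histories, samples and interactions become long. For two players the order of the bound is optimal. Extensions treat full memories and, for two players, robustness to mistakes.

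Keywords: Learning, Limited Foresight, Repeated Games, Folk Theorem.
JEL-Classification: C72, C73, D83.

# 1 Introduction

The theory of repeated games explains how players can sustain outcomes that are not equilibria of the stage game, but it asks them to evaluate the entire future. Models of adaptive play such as Young (1993) ask much less, and their myopic agents have no reason to give up a current gain. Mengel (2008, 2014) proposed a model between the two. Her agents learn from experience how opponents respond to recent play, and they optimize over the next $k$ rounds. Her main result describes the profiles that can be played almost all the time in an absorbing set. These are said to be the Nash equilibria that meet a mild condition, together with the profiles that are individually rational and "locally efficient".[^1]

In this paper we determine these profiles exactly and then go beyond constant play. We allow any finite number of players. As in her model, we ask what can persist from some initial memories when interactions are long and samples are large.

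We first show that, with at least one round of history and two rounds of foresight, a profile is absorbing if and only if every player earns more than her mixed minmax payoff or plays her unique best reply (Proposition 1). This removes the efficiency hypothesis from the sufficiency part of Mengel's theorem. It also shows that the necessity part, as stated in 2008, does not hold.

Our second result is a folk theorem for periodic play (Proposition 2). One might expect the required foresight to grow without bound as a player's payoff approaches her minmax, because she then has little to lose from a punishment. It does not. Let there be $N$ players, let $\Delta$ be the range of payoffs, and let $\gamma>0$ be the largest amount by which all players can simultaneously exceed their minmax payoffs. Any fixed
$$k\ge 3\lceil 4(N+1)\Delta/\gamma\rceil+1$$
suffices to approximate every feasible and individually rational payoff, with a history length and a sample size that may depend on the target. The agents in our construction always intend to deviate, but always find it better to do so later. A family of Prisoner's Dilemmas shows that foresight of order $\Delta/\gamma$ is necessary (Proposition 3).

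These results use beliefs at histories that are never visited. Mengel already points to this freedom, which is also the basis of self-confirming and subjective equilibrium (Fudenberg and Levine, 1993; Kalai and Lehrer, 1993). We therefore also show how the characterization changes when all memories must be full (Proposition 4). For two players with enough foresight and history, we show that profiles above the pure minmax can be supported by threats that survive being tested (Proposition 5).

Our work is related to several others. Jehiel (1995, 2001) studies equilibria with limited forecasts in alternating-move games, and Heller (2015) studies the evolution of foresight in the Prisoner's Dilemma. The idea that pooling observations across rounds prevents unravelling appears in Mengel's work and in Jehiel (2005). The folk theorems of Fudenberg and Maskin (1986), Benoit and Krishna (1985) and, with bounded recall, Barlo, Carmona and Sabourian (2016) concern equilibria among players whose effective horizon becomes long. Our solution concept is more permissive, but the planning horizon stays fixed. Jindani (2022) and Wang and Wu (2026) select among repeated-game equilibria using different learning rules, based on hypothesis testing. Our proof of Proposition 2 borrows the bookkeeping of continuation values from Abreu, Pearce and Stacchetti (1990). The behavior it generates resembles procrastination in O'Donoghue and Rabin (1999), although here the cause is a moving horizon.

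Section 2 describes the model. Section 3 contains the two main results and Section 4 the extensions. Section 5 concludes, and all proofs are in the Appendix.

[^1]: Numbered statements of Mengel refer to the 2008 text, with which we compare our results. The abstract of the 2014 article also states its result in terms of local efficiency.

# 2 The Model

For $N=2$ the model below is that of Mengel (2008).

**The Game:** There are $N\ge2$ roles, each with a finite population of agents. Role $i$ has a finite action set $A_i$ with at least two elements and payoffs $\pi_i:A\to\mathbb R$, where $A=\prod_iA_i$. Every $T$ periods, disjoint groups with one agent per role are drawn at random. Each group plays a *match* of $T$ rounds, observing all its members' actions. The *history* in round $\tau$ consists of the last $\min\{h,\tau-1\}$ profiles of the current match. Throughout, $h\ge1$ and $T>h$.

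**Beliefs:** For every history $H$, an agent in role $i$ keeps a *list* of at most $m$ elements of $A_{-i}$. Whenever $H$ occurs in her match, she appends what the others do next and discards the oldest entry if there are then more than $m$. Before each decision she draws $\rho\le m$ entries at random from each list. Her belief $\mu(\cdot|H)$ is the empirical distribution of the sample from the list at $H$. As in footnote 9 of Mengel (2008), a list with at most $\rho$ entries is used in its entirety, and a default belief replaces an empty list.

**Action Choice:** Agents have foresight $k\ge2$, so the horizon in round $\tau$ is $K=\min\{k,T-\tau+1\}$. A *plan* is a vector $\alpha\in A_i^K$. Its value at history $H_1$ is
$$\mathbb E\sum_{s=1}^K\pi_i(\alpha_s,b_s),$$
where $b_s$ is drawn from $\mu(\cdot|H_s)$ and $H_{s+1}$ is the history that follows $H_s$ when $(\alpha_s,b_s)$ is played. We write $W_K(H)$ for the largest value at $H$. The agent chooses uniformly among the first actions of optimal plans, and she plans anew in the next round.

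**State:** A state specifies all lists, the current groups, the round and the current histories. This defines a finite Markov chain. A nonempty set of states is *absorbing* if the chain cannot leave it. Initial lists are unrestricted.

**Minmax Payoffs:** For a distribution $\sigma$ on $A_{-i}$ let $g_i(\sigma)=\max_{a_i}\pi_i(a_i,\sigma)$. Define
$$v_i=\min_\sigma g_i(\sigma),\qquad \bar v_i=\min_{b\in A_{-i}}g_i(b),\qquad d_i(a)=\max_{a_i'\ne a_i}\pi_i(a_i',a_{-i}).$$
Thus $v_i$ is the mixed minmax payoff (the correlated one if $N>2$) and $\bar v_i$ is the pure one. The inequality $\pi_i(a)>d_i(a)$ says that $a_i$ is the unique best reply to $a_{-i}$. For a nonempty list $\ell$, let $w_i(\ell)$ be the largest value of $g_i$ over the beliefs that can be sampled from $\ell$. Finally, let
$$\Delta=\max_i\big(\max_a\pi_i(a)-\min_a\pi_i(a)\big)>0,\qquad \varepsilon=\frac1\rho\Big\lceil\frac m{T-h}\Big\rceil .$$

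# 3 Results

Both characterizations start from the following observation.

**Lemma 1** *Under any beliefs and at any history, every plan can be extended by one action so that its value rises by at least $v_i$. If all beliefs are point masses, $v_i$ can be replaced by $\bar v_i$.*

**Proof.** Appendix. ■

## 3.1 Absorbing Profiles

**Definition** Given $(h,k)$, a profile $a^*$ is *pure absorbing* if there are $\rho\le m$ and, for all large $T$, absorbing sets $X_T$ such that the expected share of rounds with profile $a^*$, in matches starting in $X_T$, tends to one as $T\to\infty$.

We begin with a necessary condition.

**Lemma 2** *If $\pi_i(a^*)\le\min\{v_i,d_i(a^*)\}$ for some $i$, then $a^*$ is not pure absorbing.*

**Proof.** Appendix. ■

For sufficiency, consider an agent who compares deviating now with deviating in the last round of her plan. The gain from the deviation is the same, and waiting replaces rounds of punishment by rounds of $a^*$. Two rounds of foresight are therefore enough.

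A difficulty arises when the punishment is mixed and sometimes selects $a^*_{-i}$. With short histories the agent may then hope to return to $a^*$ and deviate again. We avoid this by letting her believe that the others repeat their last actions whenever she has played $a_i^*$, and draw a new punishment otherwise. After a deviation, every action vector then faces a punishing distribution in every round.

**Lemma 3** *Suppose that for each $i$ either $\pi_i(a^*)-d_i(a^*)>3k\Delta\varepsilon$, or $\pi_i(a^*)-w_i(\ell_i)>3k\Delta\varepsilon$ for some list $\ell_i$. Then there is an absorbing set in which $a^*$ is played in rounds $1,\dots,T-1$ of every match.*

**Proof.** Appendix. ■

Together the two lemmas give the characterization.

**Proposition 1** *Let $h\ge1$ and $k\ge2$. A profile $a^*$ is pure absorbing if and only if*
$$\theta:=\min_i\big[\pi_i(a^*)-\min\{v_i,d_i(a^*)\}\big]>0 .$$
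*In that case, whenever $\varepsilon<\theta/((3k+|A|)\Delta)$, there is an absorbing set in which $a^*$ is played in all rounds but the last of every match.*

**Proof.** Appendix. ■

The set of pure absorbing profiles thus depends on neither $h$ nor $k$. It contains every profile admitted by Proposition 1 of Mengel (2008), except when some player earns exactly $v_i$ without playing a unique best reply. In that case Lemma 2 rules the profile out. The next examples show that the set can be strictly larger than hers.

**Example 1** *Two players choose from $\{0,1,2\}$ and both receive $a_1+a_2$. Then $v_i=\bar v_i=2$, so $(1,2)$ is pure absorbing. It is not a Nash equilibrium. Nor is it locally efficient, since local efficiency requires every unilateral deviation to hurt someone, while a switch to $(2,2)$ benefits both players.*

**Example 2** *In Rock-Paper-Scissors let a win pay 3, a tie 2 and a loss 0. Then $v_i=5/3$, so every tie is pure absorbing. Yet a tie pays less than the pure minmax $\bar v_i=3$, which is the lower bound in Lemma 1 of Mengel (2008).*

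## 3.2 Absorbing Cycles

Agents who condition on histories can also take turns. We now ask which payoffs they can obtain in this way.

**Definition** A *cycle* is a sequence of profiles with period $L\le h$. Its payoff is the average of $\pi=(\pi_i)_i$ over one period. It is *absorbing* if there is a number $J$ such that, for all large $T$, there is an absorbing set in which every match follows the cycle up to round $T-J$. The starting point in the cycle may depend on $T$.

Let $E_k$ be the set of payoffs of cycles that are absorbing with foresight $k$ for some $(h,\rho,m)$. Let $F$ be the convex hull of $\pi(A)$, and put
$$F^*=\{x\in F:x_i\ge v_i\text{ for all }i\},\qquad \gamma=\max_{x\in F}\min_i(x_i-v_i).$$

**Lemma 4** *For every $k\ge2$, $E_k\subseteq F^*$.*

**Proof.** Appendix. ■

Our second main result is that this bound is attained at a finite level of foresight.

**Proposition 2** *Assume $\gamma>0$. Let $J=\lceil4(N+1)\Delta/\gamma\rceil$ and fix any $k\ge3J+1$. Then the closure of $E_k$ is $F^*$.*

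*More precisely, let $x\in F$ satisfy $x_i>v_i$ for all $i$, and let $\kappa>0$. There are a cycle with payoff within $\kappa$ of $x$ and numbers $h_0,\rho_0$ such that the cycle is absorbing whenever $h\ge h_0$ and $m\ge\rho\ge\rho_0$. It is followed in all but the last $J$ rounds of every match.*

**Proof.** Appendix. ■

The proof does not rely on the harshest threat. Instead, the agent believes that a deviation will be followed by a reward, whose size depends on when she deviates. After a round in which she earns less than her average the reward rises, and after a round in which she earns more it falls. Conforming today and deviating tomorrow then beats deviating today by an amount close to $x_i-v_i$. This advantage only needs to be positive. The rewards stay bounded however small it is, so they fit within a fixed horizon.

A second step deals with the end of a match. Agents do deviate there, and so they learn the truth about some of the histories that support the cycle. We insert a stretch of $J$ rounds that is good for everyone and let each match end on it. This keeps the deviations from spreading to earlier rounds.

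Since a Prisoner's Dilemma is acyclic, Proposition 2 also shows that acyclicity and a long memory do not ensure convergence to a single profile in long matches (compare Proposition 2 of Mengel, 2008).

For two players the required foresight is at most $40\Delta/\gamma$. Only the constant can be improved.

**Proposition 3** *For $s>0$ consider the Prisoner's Dilemma*

|   | C | D |
|---|---|---|
| C | $s+2,\ s+2$ | $0,\ s+3$ |
| D | $s+3,\ 0$ | $s,\ s$ |

*Here $\Delta=s+3$ and $\gamma=2$. If $2\le k<2\Delta/(3\gamma)$, every payoff in $E_k$ is symmetric, and hence $E_k$ is not dense in $F^*$.*

**Proof.** Appendix. ■

# 4 Extensions

## 4.1 Full Memories

The constructions above store mixed beliefs in lists of exactly $\rho$ entries. Call a state *full* if every list has $m$ entries. When $\rho=m$, all the states we construct are full. When $\rho<m$, a full list can produce an unrepresentative sample, and the relevant threat becomes
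$$w_i=\min\{w_i(\ell):\ell\text{ has }m\text{ entries}\}\in[v_i,\bar v_i].$$

**Proposition 4** *Consider only full states, and let $h\ge1$ and $k\ge2$.*

*(i) Let $T\ge h+m+2$. If $a^*$ is played in rounds $1,\dots,T-1$ of every match in some absorbing set, then $\pi_i(a^*)>\min\{w_i,d_i(a^*)\}$ for all $i$. Conversely, such a set exists if these inequalities hold by more than $3k\Delta\varepsilon$.*

*(ii) If we also require $m\ge\rho\max_i|A_{-i}|$, then $a^*$ is pure absorbing if and only if $\pi_i(a^*)>\min\{\bar v_i,d_i(a^*)\}$ for all $i$.*

**Proof.** Appendix. ■

Sparse sampling from full memories therefore replaces the mixed minmax by the pure one. It does not bring back an efficiency condition.

## 4.2 Mistakes

A false threat may be unlearned once somebody deviates by accident. Call any action not generated by the decision rule a *mistake*. For two players with enough foresight, the mutual minmax punishment of Fudenberg and Maskin (1986) provides threats that the agents actually carry out.

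**Proposition 5** *Let $N=2$ and $\beta=\min_i(\pi_i(a^*)-\bar v_i)>0$. Put $Q=1+\lceil\Delta/\beta\rceil$, and assume $h\ge Q$ and $k\ge1+Q\Delta/\beta$. There is a full state with the following property. If*
$$\varepsilon+\frac{kM}{\rho}<\frac{\beta}{\Delta k(k+1)},$$
*then along every path from this state with at most $M$ mistakes, $a^*$ is played in rounds $1,\dots,T-1$ of every match that contains no mistake.*

**Proof.** Appendix. ■

In long matches with large samples, the number of mistakes needed to upset $a^*$ is thus at least proportional to $\rho$. This applies to the inefficient profile of Example 1.

# 5 Conclusions

With unrestricted initial memories, long matches and large samples, individual rationality is essentially the only constraint on what forward looking learners can sustain. Two rounds of foresight suffice for constant play. When $\gamma>0$ and histories are long enough, a finite horizon determined by the stage game suffices for all feasible and individually rational payoffs.

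We have not determined $E_k$ for horizons below our bound. Nor do our results say which absorbing sets are reached from a given initial state, or which are stochastically stable. Any general case for efficiency in this model will have to rest on such selection arguments.

# A Appendix: Proofs

Distances between distributions are in total variation. Each $g_i$ is convex and $\Delta$-Lipschitz. By rounding probabilities to multiples of $1/\rho$, any distribution on $A_{-i}$ is within $|A|/\rho$ of the empirical distribution of a list with $\rho$ entries. We write $H^*$ for the history consisting of $h$ copies of $a^*$.

We use two auxiliary facts. The second is a standard rounding argument (see Tijdeman, 1980, for sharper bounds).

**Lemma A1** *If two systems of beliefs are within $\delta$ at every history, the values they assign to a plan of length $K$ differ by at most $\delta\Delta K(K+1)/2$. Hence a gap larger than $\delta\Delta K(K+1)$ between two plans keeps its sign.*

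**Proof.** Couple the two forecasts so that, as long as they have agreed, the next draws differ with probability at most $\delta$. The payoffs in round $s$ then differ with probability at most $s\delta$. Sum over $s$. ■

**Lemma A2** *Let $B=(N+1)\Delta$. For every $y\in F$ there is a sequence of profiles $a^1,a^2,\dots$ with $|\sum_{s\le t}(\pi_i(a^s)-y_i)|\le B$ for all $t$ and $i$.*

**Proof.** By Carathéodory's theorem, $y=\sum_{a\in S}\lambda_a\pi(a)$ for probability weights on a set $S$ of at most $N+1$ profiles. Let $e_a(t)$ be $\lambda_at$ minus the number of occurrences of $a$ among the first $t$ terms. Choose $a^{t+1}\in S$ to maximize $e_a(t)+\lambda_a$. These numbers sum to one, so the maximum is positive, and by induction $e_a(t)>-1$ for all $a$ and $t$. Since $\sum_ae_a(t)=0$, the positive and negative parts of $e(t)$ have the same total, which is less than $N+1$. Thus $|\sum_ae_a(t)\pi_i(a)|\le B$. ■

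**Proof of Lemma 1**

A plan of length $K$ determines the distribution $\nu$ of the others' actions in round $K+1$. Appending a best reply to $\nu$ adds $g_i(\nu)\ge v_i$. If all beliefs are point masses, so is $\nu$. ■

**Proof of Lemma 2**

Let $u=\pi_i(a^*)\le\min\{v_i,d_i(a^*)\}$, and suppose that the belief at $H^*$ is the point mass on $a^*_{-i}$. We claim that for every $K\ge1$, some optimal plan of length $K$ at $H^*$ starts with an action other than $a_i^*$.

For $K=1$ this follows from $u\le d_i(a^*)$. Suppose it holds for $K$. The best plan of length $K+1$ starting with $a_i^*$ has value $u+W_K(H^*)\le v_i+W_K(H^*)$. By Lemma 1, extending an optimal plan of length $K$ that starts with another action yields at least as much. This proves the claim.

Now take any match, started from any state, and divide it into $\lfloor T/(h+m+1)\rfloor$ blocks of $h+m+1$ rounds. Suppose the first $h+m$ profiles of a block equal $a^*$. In its last round the history is $H^*$, and the list at $H^*$ consists of $m$ copies of $a^*_{-i}$. By the claim, agent $i$ then deviates with probability at least $1/|A_i|$. So each block contains a profile other than $a^*$ with at least this probability. The expected share of such rounds is therefore bounded away from zero as $T\to\infty$. ■

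**Proof of Lemma 3**

(i) *Initial lists.* If role $i$ satisfies the first hypothesis, give its agents $m$ copies of $a^*_{-i}$ at every history. Otherwise give them

- $m$ copies of $a^*_{-i}$ at the empty history;
- $m$ copies of $b$ at each history whose last profile is $(a_i^*,b)$;
- the list $\ell_i$ at all remaining histories.

Start at the beginning of a match. We show by induction on time that $a^*$ is played in every round $\tau<T$. The set of reachable states is then the required absorbing set.

Under the induction hypothesis only the list at $H^*$ can have changed. Each completed match adds $T-h$ consecutive entries to it, of which only the last can differ from $a^*_{-i}$. So the list contains at most $\lceil m/(T-h)\rceil$ such entries, and every sampled belief at $H^*$ is within $\varepsilon$ of the point mass on $a^*_{-i}$. Consider a round $\tau<T$, so that $2\le K\le k$, and write $u=\pi_i(a^*)$.

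(ii) *First hypothesis.* At every history the agent expects $a^*_{-i}$ with probability at least $1-\varepsilon$. Always playing $a_i^*$ is worth at least $Ku-K\Delta\varepsilon$. A plan starting differently is worth at most $d_i(a^*)+(K-1)u+K\Delta\varepsilon$. The first number is larger.

(iii) *Second hypothesis.* Let $\mu^0$ be the agent's sampled beliefs, with the belief at $H^*$ replaced by the point mass on $a^*_{-i}$. Let $U$ be the convex hull of the beliefs that can be sampled from $\ell_i$. By convexity, $g_i\le w_i(\ell_i)$ on $U$.

Take a plan with $\alpha_1\ne a_i^*$, and let $\nu_s$ be the distribution of $b_s$ under $\mu^0$. If $\alpha_{s-1}\ne a_i^*$, then $\nu_s$ is a mixture of samples from $\ell_i$ and lies in $U$. If $\alpha_{s-1}=a_i^*$, then $b_s=b_{s-1}$ and $\nu_s=\nu_{s-1}$. By induction $\nu_s\in U$ for all $s\ge2$, so the plan is worth at most
$$g_i(a^*_{-i})+(K-1)w_i(\ell_i).$$
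Playing $a_i^*$ for $K-1$ rounds and then a best reply is worth $(K-1)u+g_i(a^*_{-i})$. The gap exceeds $3k(K-1)\Delta\varepsilon\ge K(K+1)\Delta\varepsilon$. By Lemma A1 the agent chooses $a_i^*$. ■

**Proof of Proposition 1**

Necessity is Lemma 2. Suppose that $\theta>(3k+|A|)\Delta\varepsilon$. If $d_i(a^*)\le v_i$, the first hypothesis of Lemma 3 holds for $i$. Otherwise take a list $\ell_i$ of $\rho$ entries whose distribution is within $|A|/\rho\le|A|\varepsilon$ of a minimizer of $g_i$. It is sampled in its entirety, so $w_i(\ell_i)\le v_i+|A|\Delta\varepsilon$ and the second hypothesis holds. Lemma 3 gives the absorbing set.

Finally, $\varepsilon=1/\rho$ when $T\ge h+m$. So if $\theta>0$ and $\rho$ is large, the bound on $\varepsilon$ holds for every $m\ge\rho$ and all large $T$. ■

**Proof of Lemma 4**

Take an absorbing cycle and $T\ge J+k+h+(m+1)L$. Let $H_\tau$ be the history and $u_\tau$ the payoff of $i$ in round $\tau$ of a match that follows the cycle. Consider the $L$ rounds with $h+mL<\tau\le h+(m+1)L$, in which the horizon is $k$.

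Since $L\le h$, each of these histories determines the next profile of the cycle, and each has already occurred at least $m$ times in this match. The lists at these histories therefore contain only the correct prediction, and no list changes during the $L$ rounds.

Fix one sample from each list. This choice has positive probability in each of the $L$ rounds, so the action prescribed by the cycle must start an optimal plan for the resulting beliefs. With Lemma 1,
$$u_\tau+W_{k-1}(H_{\tau+1})=W_k(H_\tau)\ge W_{k-1}(H_\tau)+v_i .$$
Sum over the $L$ rounds. Since $H_{\tau+L}=H_\tau$, the terms $W_{k-1}$ cancel and the average of $u_\tau$ is at least $v_i$. ■

**Proof of Proposition 2**

As $\gamma>0$ and $F$ is convex, payoffs strictly above $(v_i)_i$ are dense in $F^*$. By Lemma 4 it is enough to prove the second statement.

Subtract constants so that $v_i=0$ for all $i$. Put $G_i=\max_a\pi_i(a)$, $B=(N+1)\Delta$ and $\xi=\min_ix_i>0$. Choose $x^0\in F$ with $x_i^0\ge\gamma$ for all $i$. We will use
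$$\gamma\le G_i\le\Delta,\qquad \pi_i\ge G_i-\Delta,\qquad B\ge3\Delta,\qquad J\gamma\ge4B .$$

(i) *The cycle.* Take a large $n>k$ such that $L=n+J$ is prime. Let $c_1,\dots,c_n$ be the first $n$ terms of the sequence of Lemma A2 for $x$. Let $c_{n+1},\dots,c_L$ be the first $J$ terms of the sequence for $x^0$. Repeat periodically. For large $n$ the payoff of this cycle is within $\kappa$ of $x$ and positive in every coordinate.

If the cycle is constant, Proposition 1 applies. Assume it is not. Since $L$ is prime, its $L$ cyclic shifts are then distinct. Let $h\ge h_0=L+k$ and $T\ge J+h+mL$. Give round $\tau$ the *phase* $t\in\{1,\dots,L\}$ with $t\equiv\tau-T\pmod L$, and prescribe $c_t$ in that round. The last $J$ rounds have phases $n+1,\dots,L$.

(ii) *Histories.* A *path history* is one that arises when all earlier rounds were played as prescribed. A *departure of phase $t$ and age $j$*, for $1\le j\le k-1$, is a history that arises in round $\tau+j$ when the first unprescribed profile occurred in a round $\tau$ of phase $t$.

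No history falls into two of these classes, and a path history determines the phase of the current round. Indeed, a history shorter than $h$ is the complete record of the match. In a path history or departure of length $h$, the first $L$ entries are as prescribed, because $h-j\ge L$. They determine the phase of every entry, and hence the first unprescribed entry if there is one.

Call a departure *exposed* if its phase exceeds $n$ and its age is at most $J-1$. A match that follows the cycle up to round $T-J$ visits only path histories and exposed departures.

(iii) *Rewards.* Fix a role $i$ and write $G=G_i$, $g=g_i$, $u_t=\pi_i(c_t)$ and $d_t=d_i(c_t)$. Define
$$Y_1=(J+1)G+2B,\qquad Y_{t+1}=\max\{Y_t-\xi/2,\ G+B\}.$$
We take $n$ so large that $Y_t=G+B$ for all $t\ge n-k$, in every role. For $1\le t\le n$ put
$$\Phi_t=Y_t-\sum_{s<t}(u_s-x_i),\qquad R_t=\Phi_t-d_t .$$
Then
$$u_t+\Phi_{t+1}-\Phi_t=x_i-(Y_t-Y_{t+1})\ge\xi/2\qquad(t<n).\tag{1}$$
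By Lemma A2, $|\Phi_t-Y_t|\le B$. Hence $\Phi_t\ge G\ge d_t$ and $R_t\le Y_t+B-G+\Delta$. It follows that
$$0\le R_t\le JG+3B+\Delta\le2JG\qquad(t\le n),\tag{2}$$
$$R_t\le2B+\Delta\le(J-1)G\qquad(n-k\le t\le n).\tag{3}$$

Pay out $R_t$ as early as possible at the rate of $G$ per round:
$$r_{t,j}=\min\{G,\max\{0,R_t-(j-1)G\}\}\qquad(t\le n).$$
For $t>n$ set $r_{t,j}=0$. The function $g$ is continuous on the simplex, with minimum $0$ and maximum $G$. So there are distributions $\sigma_{t,j}$ with $g(\sigma_{t,j})=r_{t,j}$.

(iv) *Lists.* At a path history put $m$ copies of the others' prescribed actions. At every departure of phase $t$ and age $j$ put a list of $\rho$ entries whose distribution is within $|A|/\rho$ of $\sigma_{t,j}$. Fill all other lists arbitrarily, and start at the beginning of a match. We show by induction on time that the cycle is followed in all rounds $\tau\le T-J$. The reachable states then form the required absorbing set.

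Under the induction hypothesis, the lists at unexposed departures have not changed. Lists at path histories shorter than $h$ contain only correct predictions. A list at a path history of length $h$ receives at least $m$ correct entries in rounds $h+1,\dots,T-J$ of each match, and at most one further entry in the last $J$ rounds. It thus contains at most one incorrect entry.

Let $\mu^0$ be the correct point mass at path histories, $\sigma_{t,j}$ at unexposed departures, and the agent's sampled belief elsewhere. Her sampled beliefs are within $|A|/\rho$ of $\mu^0$. Put $\zeta=\min\{\xi/2,\gamma\}$ and choose $\rho_0>|A|\Delta k(k+1)/\zeta$. By Lemma A1 it suffices to show that, under $\mu^0$, some plan starting with the prescribed action beats every other start by at least $\zeta$.

(v) *Incentives.* Consider a round $\tau\le T-J$ of phase $t$. The horizon is $K\ge J+1$.

After a deviation in a phase $t'\le n$, the agent's beliefs $\sigma_{t',j}$ do not depend on her further actions. If $q\le k-1$ rounds of her plan remain after that deviation, the best value from the deviation onward is therefore
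$$d_{t'}+\sum_{j\le q}r_{t',j}\le\Phi_{t'},\quad\text{with equality if }qG\ge R_{t'}.\tag{4}$$

*Case $t<n$.* Deviating now is worth at most $\Phi_t$. Consider conforming now and deviating in the next round. If $K=k$, then $K-2\ge2J$, and (2) gives $(K-2)G\ge R_{t+1}$. If $K<k$, then $T-\tau<k\le L$, so $T-\tau=L-t$ and $t>n-k$. In that case (3) gives $R_{t+1}\le(J-1)G\le(K-2)G$. Either way, (4) shows that this plan is worth $u_t+\Phi_{t+1}$. By (1) the gap is at least $\xi/2$.

*Case $t=n$.* Deviating now is worth at most $\Phi_n\le\Delta+2B$. Following the cycle for $J+1$ rounds yields at least $-\Delta+J\gamma-B\ge3B-\Delta$. By Lemma 1 this plan can be extended to length $K$ without loss. The gap is at least $B-2\Delta\ge\gamma$.

*Case $t>n$.* Since $\tau\le T-J$, we have $T-\tau\ge L$ and so $K=k$. Deviating now is worth at most $JG$. Indeed, the current round and the $J-1$ exposed ages each pay at most $G$, and later ages have expected payoff at most $0$.

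Instead, the agent can follow the cycle through phase $L$. This takes at most $J$ rounds and, by Lemma A2, yields at least $-2B$. She can then deviate in phase 1, with at least $k-J-1\ge2J$ rounds left. By (2) and (4) this plan is worth at least $-2B+\Phi_1=(J+1)G$. The gap is at least $G\ge\gamma$.

This completes the induction. ■

**Proof of Proposition 3**

Here $v_i=s$ and the largest sum of payoffs is $2s+4$, so $\gamma=2$. Suppose an absorbing cycle contains $(C,D)$ or $(D,C)$. As in the proof of Lemma 4, there is a round in which an agent with horizon $k$ plays $C$ while certain that her opponent plays $D$. Any plan starting with $C$ is then worth at most $(k-1)(s+3)$, whereas always defecting is worth at least $ks$. This requires $3k\ge s+3$, that is, $k\ge2\Delta/(3\gamma)$.

For smaller $k$, absorbing cycles thus contain only $(C,C)$ and $(D,D)$. But $F^*$ contains asymmetric payoffs, obtained by mixing $(C,C)$ with a small weight on $(C,D)$. ■

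**Proof of Proposition 4**

(i) Sufficiency is Lemma 3, whose construction is full when the lists $\ell_i$ have $m$ entries.

For necessity suppose $\pi_i(a^*)\le\min\{w_i,d_i(a^*)\}$. In round $T-1$ the horizon is 2, and the list at $H^*$ consists of $m$ copies of $a^*_{-i}$. The best plan starting with $a_i^*$ is worth $\pi_i(a^*)+g_i(a^*_{-i})$. Some best reply $a_i'$ to $a^*_{-i}$ differs from $a_i^*$. With positive probability, the sample at the history following $(a_i',a^*_{-i})$ has $g_i\ge w_i$. A plan starting with $a_i'$ is then worth at least $g_i(a^*_{-i})+w_i$. So the agent deviates with positive probability.

(ii) Constant lists give $w_i\le\bar v_i$, so sufficiency follows from Lemma 3 with $\rho$ large and $T\ge h+m$.

If $m\ge\rho|A_{-i}|$, every full list contains some entry at least $\rho$ times. In each round, all of the agent's beliefs are therefore point masses with a probability that is bounded below independently of $T$. On this event Lemma 1 holds with $\bar v_i$. The proof of Lemma 2 now applies, with $1/|A_i|$ multiplied by this lower bound. ■

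**Proof of Proposition 5**

(i) *The punishment.* Let $p$ be a profile with $g_i(p_{-i})=\bar v_i$ for both $i$. Since $g_i(a^*_{-i})\ge\pi_i(a^*)>\bar v_i$, the profiles $p$ and $a^*$ differ in both coordinates.

Give a history the *level* $0$ if it is empty or ends with $a^*$. Otherwise its level is $\max\{Q-j,0\}$, where $j$ is the number of consecutive profiles $p$ at its end. Prescribe $a^*$ at level 0 and $p$ at positive levels. Because $h\ge Q$, conforming keeps level 0 unchanged and lowers a positive level by one. Any unilateral deviation leads to level $Q$. Initially, let every list consist of $m$ copies of the opponent's prescribed action.

(ii) *Incentives under the initial beliefs.* Normalize $\pi_i(a^*)=0$. Write $d=d_i(a^*)$, $d^+=\max\{d,0\}$ and $e=-\pi_i(p)\in[\beta,\Delta]$. Every round at a positive level pays at most $-\beta$.

Every nonempty plan from level $Q$ is worth at most $-\beta$. To see this, cut it after each deviation made at level 0. Every piece starts at level $Q$. A piece that ends with such a deviation is worth at most $-Q\beta+\Delta\le-\beta$. Any other piece has no positive payoff and starts with a payoff of at most $-\beta$.

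It follows that the optimal value from level 0 is $d^+$ for every positive horizon. It is attained by conforming until the last round and then playing a best reply. With horizon at least 2, deviating at once is worth at most $d-\beta$. So conforming is better by at least $\beta$.

At a positive level and with horizon $k\ge Q+1$, conforming is worth at least $-Qe+d^+$. Deviating pays at most $-\beta$ and leaves $k-1$ rounds from level $Q$. If the rest of the plan reaches level 0, it must first play $p$ in $Q$ consecutive rounds, so it is worth at most $-Qe+d^+$. If it does not, it is worth at most $-(k-1)\beta\le-Q\Delta\le-Qe$. Again conforming is better by at least $\beta$.

(iii) *Counting incorrect entries.* Call an entry incorrect if it differs from the prescription. We show by induction on time that each list contains at most $\lceil m/(T-h)\rceil+kM$ incorrect entries.

As long as this holds, sampled beliefs are within $\varepsilon+kM/\rho$ of the initial ones. By (ii) and Lemma A1, an agent who makes no mistake then conforms whenever her horizon is $k$. She also conforms at level 0 whenever her horizon is at least 2.

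A match without mistakes therefore has profile $a^*$ in rounds $1,\dots,T-1$. It adds $T-h$ consecutive entries at $H^*$, of which only the last can be incorrect, and no incorrect entry elsewhere. Such matches account for at most $\lceil m/(T-h)\rceil$ incorrect entries in a list.

In a match with $z\ge1$ mistakes, incorrect entries arise only from these mistakes and from the last $k-1$ rounds. Each agent thus records at most $z+k-1\le kz$ of them. Such matches account for at most $kM$ incorrect entries in total. The bound is preserved, which proves the proposition. ■
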